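# Splitting and merging in the trainable monotone combiner: lower bounds and a nearly optimal strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the algorithm by which Grosman trains a monotone combiner. Each iteration either splits a layer, in any way that raises the training AUC, or merges two adjacent layers that are in the wrong order. Grosman bounded the number of iterations by $O(q^2)$ for $q$ examples and asked which strategy of splitting and merging is fastest. We answer this up to logarithmic factors, in the worst case over samples and admissible splits. Every strategy needs $\Omega(q\log q/\log\log q)$ iterations, already with two features, and an explicit strategy needs $O(q\log^4 q)$. For weighted samples with $m$ distinct points, the best strategy needs $\Theta(m^2)$ iterations if it may inspect the sample, and $O(m^3)$ suffice if it sees only the class weights of the layers. Merely giving priority to splits, or to merges, allows runs that are quadratic in $q$ and runs that are exponential in $m$. In one exponential run, with unfavourably chosen merges, every split but the first is an optimal maximum flow split, and the first misplaces only two points.

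## 1 Introduction

The trainable monotone combiner of Grosman [1] divides a labeled sample into layers of decreasing quality. Its training procedure, Algorithm 2 of [1], starts with a single layer and repeats two operations as long as one of them applies. A layer may be *split* into a better upper part and a worse lower part. Two adjacent layers may be *merged* if the upper one is worse.

Each operation removes at least half a ranking error. A sample with positives $P$, negatives $N$ and size $q$ starts with $|P||N|/2$ errors, so there are at most $|P||N|=O(q^2)$ iterations [1, Theorem 6.4]. This argument allows any admissible split and any order of the operations. Open problem 8 of [1] asks for the best order, which leads to the following question.

*How far can the quadratic bound be improved by the choice of strategy?*One case is well understood. Suppose every split has the largest possible AUC gain, as do the splits of Algorithm 3 of [1]. We call such splits *exact*. Starting from one layer, the procedure is then the classical partitioning method for isotonic regression [2, 3, 4, 5], and no merge ever occurs. The strategy therefore matters when some splits are not exact, or when training resumes from an earlier partitioning. For this situation we are aware of no nontrivial lower bound on the number of iterations, and of no improvement on [1].

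We count iterations in terms of $q$ and of the number $m$ of distinct points. The latter is the natural size of the weighted samples proposed in [1, Section 9]. All our examples have two features.

(A) **Priority rules.** Remark 6.1 of [1] lets the user decide whether splits or merges are tried first. For coprime $|P|$ and $|N|$, both choices allow exactly $|P||N|$ iterations. With weights, both allow $2^{\Omega(m)}$ iterations. If splits come first, a single almost optimal split and a bad order of merges are enough for this.

(B) **Every strategy.** There are samples and a splitting routine that force $\Omega(q\log q/\log\log q)$ iterations, or $m^2/4$ iterations, whatever the strategy.

(C) **The best strategy.** For every sample, splitting routine and initial partitioning, $O(q\log^4q)$ iterations suffice when the weights are integers. For arbitrary weights $O(m^3)$ suffice, and $O(m^2)$ if the strategy may inspect the sample.

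Section 2 fixes the model. Sections 3 and 4 prove (A), and Section 5 proves (B). The strategies for (C) are built in Sections 6 and 7. We compare them with earlier methods in Section 8 and collect open problems in Section 9.

## 2 From layers to polygons

A sample $S$ consists of $m$ distinct points of $\mathbb R^k$, ordered coordinatewise. A point $v$ has a positive-class weight $p(v)\ge0$ and a negative-class weight $n(v)\ge 0$, not both zero. We extend $p,n$ additively to sets and put $|A|=p(A)+n(A)$. If the weights are integers, they are multiplicities. We then call the sample *ordinary* and write $q=|S|$.

The *quality* of a nonempty set, and the *height* of a set at a threshold $\tau$, are
$$\rho(A)=\frac{p(A)}{|A|},\qquad h_\tau(A)=p(A)-\tau|A|.$$
Qualities compare in the same way as the Neyman-Pearson ratios $p(A)/n(A)$ of [1].

A subset $U\subseteq L$ is *monotone in $L$* if it contains every point of $L$ that lies above one of its points. A *layer partitioning* $(L_1,\dots,L_r)$ is an ordered partition whose *borders* $V_i=L_1\cup\dots\cup L_i$, $0\le i\le r$, are monotone in $S$.

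**Definition 2.1** (Iterations). A *split* replaces a layer $L$ by nonempty layers $(L^+,L^-)$, where $L^+$ is monotone in $L$ and $\rho(L^+)>\rho(L^-)$. A layer with no split is *indecomposable*. A *merge* unites $L_i$ and $L_{i+1}$, provided that $\rho(L_i)<\rho(L_{i+1})$. A *run* performs splits and merges until neither is possible. It starts from $(S)$ unless stated otherwise.

**Definition 2.2** (Routines and strategies). A *splitting routine* returns a split of a given layer if one exists, and otherwise reports that there is none. A *strategy* selects the next merge, or the next layer to give to the routine. It is *blind* if it uses only the class weights of the layers and the answers of the routine.

A run or strategy is *split-first* if it merges only when no split is possible. It is *merge-first* if it splits only when no merge is possible.

Counting ties as one half, a split lowers the number of ranking errors by
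$$\tfrac12\big(p(L^+)n(L^-)-p(L^-)n(L^+)\big)=\tfrac12|L|\,h_{\rho(L)}(L^+). \tag{1}$$
The split is exact if it maximizes (1). This is the objective of Linear program 7.7 in [1], up to the factor $\frac12$.

Let $F$ be the piecewise linear function with vertices $(|V_i|,p(V_i))$. Its slopes are the qualities of the layers. A split inserts a vertex strictly above an edge, and a merge deletes a vertex strictly below the chord joining its neighbours. Thus $F$ never decreases.

A pair of borders $A\subseteq B$ is called a *window*. To *pool* a window means to merge inside it as long as possible. Afterwards $F$ is concave there. In particular, if all inner borders lie strictly below the chord from $A$ to $B$, pooling removes all of them.

If $L$ is indecomposable and $W$ is monotone in $L$, then by definition
$$h_\tau(W)\le(\rho(L)-\tau)|W|,\qquad h_\tau(L\setminus W)\ge(\rho(L)-\tau)|L\setminus W|. \tag{2}$$
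Call $L$ *rigid* if each of its proper nonempty monotone subsets has quality strictly below $\rho(L)$. The next two lemmas are standard facts about isotonic regression.

**Lemma 2.3.** *Let $(K_1,\dots,K_t)$ be a layer partitioning of $L$ into indecomposable layers of strictly decreasing quality. Every maximizer of $h_\tau$ among the monotone subsets of $L$ contains the $K_i$ with $\rho(K_i)>\tau$ and avoids those with $\rho(K_i)<\tau$. If all $K_i$ are rigid, repeated exact splits turn $L$ into $(K_1,\dots,K_t)$.*

*Proof.* For monotone $U$, (2) gives
$$h_\tau(U)\le\sum_i(\rho(K_i)-\tau)|U\cap K_i|\le\sum_i\max(\rho(K_i)-\tau,0)\,|K_i|.$$
The last value is attained by the union of the layers of quality above $\tau$. This proves the first claim. For rigid layers, equality also forces $U\cap K_i\in\{\emptyset,K_i\}$. If $t\ge2$, an exact split therefore separates some $K_1,\dots,K_i$ from the rest, and induction finishes the proof. □

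Let $M_\tau(A,B)$ be the largest height of a monotone set $U$ with $A\subseteq U\subseteq B$. A border of the window that attains it is called a *$\tau$-cut*.

**Lemma 2.4.** *Let $A\subsetneq C\subsetneq B$, where $C$ is a $\tau$-cut of $(A,B)$. As long as $A$ and $B$ are borders, no merge can remove $C$.*

*Proof.* Neither neighbouring border is higher than $C$. Hence the layer before $C$ has quality at least $\tau$, and the layer after it has quality at most $\tau$. □

**Remark 2.5.** By Lemma 2.4, a run from $(S)$ with only exact splits has no first merge. So it has at most $m-1$ iterations.

**Remark 2.6.** With one feature every run has at most $2(m-1)$ iterations. Indeed, there are only $m-1$ possible inner borders, and a removed border stays strictly below $F$. Two features are thus the least number for which our examples can exist.

## 3 The quadratic bound is attained

We place the sample on a decreasing line in $\mathbb R^2$. It is then an antichain, and every subset is monotone.

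**Theorem 3.1.** *Let $a,b\ge1$ be coprime, and let $S$ be an antichain of $a$ positives and $b$ negatives.*

1. *There is a splitting routine for which every split-first strategy makes exactly $ab$ iterations.*
2. *There is a merge-first run with exactly $ab$ iterations.*

*Proof.* The number of errors falls from $ab/2$ to zero. It suffices to make each iteration remove exactly half an error.

For bullet 1, consider a layer with coprime counts $p,n\ge1$. Choose $p_1\in\{1,\dots,p\}$ with $p_1n\equiv1\pmod p$, and put $n_1=(p_1n-1)/p$. The routine takes $p_1$ positives and $n_1$ negatives as $L^+$. Then (1) equals $\frac12$, and both parts again have coprime counts.

Consequently, when no split is possible, all layers are single points. A merge then joins one negative with a following positive, which removes half an error. The new layer again has coprime counts.

For bullet 2, draw the polygon in the coordinates $(n(V_i),p(V_i))$. Each iteration adds a triangle below the polygon, and its area is the number of errors removed. Let $T$ be the triangle with vertices $(0,0),(0,a),(b,a)$. List the lattice points of $T$ off the diagonal by increasing value of $\ell(x,y)=by-ax$. These values are distinct, since $a$ and $b$ are coprime.

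Let $C_t$ be the convex hull of the diagonal and the first $t$ listed points. It contains no later point of the list. We keep the following invariant: the polygon is the upper boundary of $C_t$, and every lattice point on it is a vertex. In this state no merge is possible.

Let $z$ be the next listed point, and let $(x,y)$ be a vertex. As $\ell(z)>\ell(x,y)$, the point $z$ is not to the lower right of $(x,y)$. Nor is it strictly to the upper left. Otherwise $x>0$, and $(x,y+1)$ would be an earlier listed point outside $C_t$.

Hence $z$ lies coordinatewise between two consecutive vertices. Since $z\notin C_t$, it is strictly above their edge, and a split can insert it. Now merge as long as possible. The result is the upper boundary of $C_{t+1}$.

Every triangle added in this process has apex $z$ and meets $C_t$ only in an edge of the old polygon. Its only lattice points are therefore its vertices, and its area is $\frac12$ by Pick's formula. This also restores the invariant. □

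## 4 Exponentially long runs

With weights, the bound $|P||N|$ can be exponential in the input size. We show that this is not a weakness of the analysis. We begin with a binary counter for the merge-first rule, and then turn to the split-first rule with exact splits.

### 4.1 Example

**Theorem 4.1.** *For every $d\ge2$ there is an antichain of $2d+2$ points with integer weights that admits a merge-first run of more than $2^d$ iterations.*

*Proof.* For $0\le j<d$, let $x_j$ carry $2^{j+1}$ positives and let $y_j$ carry $2^{j+1}-1$ negatives. Call these points *light*. Put $K=4^{d+1}$ and add two points $s,s'$ with class weights $(K,K)$ and $(K,K+d)$.

Write $e(A)=p(A)-n(A)$, so that $e(S)=0$ and $2\rho(A)-1=e(A)/|A|$. If $A$ contains $s$ or $s'$, then $|e(A)|/|A|<2^{-d-2}$. If $T$ consists of light points and $e(T)\neq0$, then $|e(T)|/|T|>2^{-d-2}$.

Consider a partitioning $(U,S\setminus U)$ with $s\in U$, $s'\notin U$ and $e(U)>0$. It allows no merge. A light set $T\subseteq S\setminus U$ with $e(T)>0$ can be split off the second layer and then merged into the first. Likewise, a light set $T\subseteq U$ with $e(T)<0$ can be moved to the second layer.

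Let $U_t$ consist of $s$ and those $x_j$ for which bit $j$ of $t$ is one. The first split produces $U=U_1$. For $1\le t<2^d-1$, let $j$ be the lowest zero bit of $t$. Add $\{x_j,y_j\}$, which has $e=1$. Then remove $\{y_j,x_0,\dots,x_{j-1}\}$, which has $e=-1$. This turns $U_t$ into $U_{t+1}$ in four iterations. □

### 4.2 A single inexact split

Fix $d\ge1$. For $0\le j\le2d$ define *good* and *bad* points
$$g_j=(j,-j),\qquad b_j=\big(j,\;3-2\lceil j/2\rceil\big).$$
Call $\lceil j/2\rceil$ the *level* of $j$. The order relations among these points are exactly the following:

- $b_j$ is above the good points of the previous level;
- $b_j$ is above the good points $g_l$ of its own level with $l\le j$;
- $b_{2i}$ is above $b_{2i-1}$.

We add four points,
$$u=(2d+1,2),\quad u'=(2d+1,-2d-1),\quad \bot=(-1,-2d-2),\quad \top=(2d+2,4),$$
so that $m=4d+6$. The points $\bot$ and $\top$ are the least and the greatest point of the sample. The point $u$ is above all others except $b_0$ and $\top$. The point $u'$ is comparable only with $u$, $\bot$ and $\top$.

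Qualities and weights are specified by two lists:
$$\bot,\ u,\ b_0,\dots,b_{2d},\ g_{2d},\dots,g_0,\ u',\ \top; \tag{3}$$
$$\bot,\ \top,\ u',\ u,\ b_0,\ g_0,\ b_1,\ g_1,\dots,b_{2d},\ g_{2d}. \tag{4}$$
The $i$-th point of (3) has quality $i/(m+1)$. The $i$-th point of (4) has total weight $(m+1)K^{m-i}$, where $K\ge2m+3$ is an integer. All class weights are then integers.

Call the heaviest point of a set its *leader*. The qualities of a set and of its leader differ by less than $1/(K-1)\le1/(2m+2)$. Hence *sets with different leaders compare as their leaders do in* (3).

Put $R_j=\{b_j,g_j\}$, and write single points without braces. Single points are rigid. So are $R_j$ and $\{u,u'\}$, and so are $\{g_j,b_{2i-1}\}$ and $\{g_j,b_{2i-1},b_{2i}\}$ for $j$ of level $i-1$. For the two-point sets this holds because the upper point is the worse one. For the three-point set it holds because its leader is good, whereas a proper monotone subset contains only bad points.

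An *exchange* is a merge followed by exact splits for as long as possible. We write it as $X,Y\Rightarrow K_1,\dots,K_t$. By Lemma 2.3, it is valid if $\rho(X)<\rho(Y)$ and the $K_i$ form a layer partitioning of $X\cup Y$ into rigid layers of strictly decreasing quality. A special case is the *swap* $X,Y\Rightarrow Y,X$. It is valid if both layers are rigid, $\rho(X)<\rho(Y)$, and no point of $X$ is above a point of $Y$.

Let $Z_i$ denote the sequence $R_{2d},R_{2d-1},\dots,R_{2i-1}$, with $Z_{d+1}$ empty.

**Lemma 4.2.** *Let $1\le i\le d+1$, and let $j$ have level $i-1$. Consecutive layers $b_j,Z_i,g_j$ can be turned into $Z_i,R_j$ by a sequence of at least $2^{d+1-i}$ exchanges.*

*Proof.* For $i=d+1$ use $b_j,g_j\Rightarrow R_j$. For $i\le d$ we use downward induction, starting from
$$b_j,\ Z_{i+1},\ R_{2i},\ R_{2i-1},\ g_j .$$

*Step 1.* Put $Q=\{g_j,b_{2i-1},b_{2i}\}$ and perform
$$R_{2i-1},\,g_j\Rightarrow\{g_j,b_{2i-1}\},\,g_{2i-1},\qquad R_{2i},\,\{g_j,b_{2i-1}\}\Rightarrow Q,\,g_{2i}.$$
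In both exchanges the new upper layer has leader $g_j$. It is therefore better than the good point that is left behind.

*Step 2.* The layers of $Z_{i+1}$ have bad leaders, and none of their points is above a point of $Q$. Swap $Q$ past all of them. We obtain
$$b_j,\ Q,\ Z_{i+1},\ g_{2i},\ g_{2i-1}.$$

*Step 3.* Perform $b_j,Q\Rightarrow b_{2i},b_{2i-1},R_j$. The three leaders decrease in (3), and the order relations are respected.

*Step 4.* The layer $R_j$ is worse than the layers of $Z_{i+1}$ and than $g_{2i},g_{2i-1}$. Its points have smaller first coordinates than theirs. Swap it past all of them, and then swap $g_{2i}$ with $g_{2i-1}$. We obtain
$$b_{2i},\ b_{2i-1},\ Z_{i+1},\ g_{2i-1},\ g_{2i},\ R_j .$$

*Step 5.* Apply the induction hypothesis to $b_{2i-1},Z_{i+1},g_{2i-1}$. Then swap $R_{2i-1}$ with $g_{2i}$, which is valid because $b_{2i-1}$ is not above $g_{2i}$. We obtain
$$b_{2i},\ Z_{i+1},\ g_{2i},\ R_{2i-1},\ R_j .$$
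A second application of the hypothesis gives $Z_{i+1},R_{2i},R_{2i-1},R_j$. This is $Z_i,R_j$, and the hypothesis has been used twice. □

**Theorem 4.3.** *For all $d\ge1$ and $\varepsilon>0$ there is a sample of $m=4d+6$ points in $\mathbb R^2$, with integer weights, that admits a split-first run with the following properties.*

1. *The first split differs from the exact one in two points and achieves at least $1-\varepsilon$ times its AUC gain.*
2. *All other splits are exact.*
3. *The run contains at least $2^d$ merges.*

*Proof.* Take the above sample with $K\ge4/\varepsilon$, and let $\tau=\rho(S)$. Only $\bot$ has quality below $\tau$, and all other points have quality above $\tau$. So the exact split has $L^-=\{\bot\}$, and its upper part has height at least $|\top|/2$.

We use $L^-=\{u',g_0,\bot\}$ instead. This lowers the height by at most $|u'|+|g_0|\le2|\top|/K$. By (1), bullet 1 follows.

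Let $X=\{u\}\cup R_1\cup\dots\cup R_{2d}$. Every nonempty monotone subset of $X$ contains $u$. The complement of a proper such subset has a better leader than $u$, so $X$ is rigid. By Lemma 2.3, exact splits of $L^+$ and $L^-$ lead to
$$\top,\ b_0,\ X,\ u',\ g_0,\ \bot .$$
Perform $X,u'\Rightarrow\{u,u'\},Z_1$, and swap $b_0$ with $\{u,u'\}$. We arrive at
$$\top,\ \{u,u'\},\ b_0,\ Z_1,\ g_0,\ \bot .$$
Lemma 4.2 now supplies at least $2^d$ exchanges and ends in the optimal partitioning. Before each exchange all layers are rigid, so the run is split-first. □

**Remark 4.4.** The sequence $Z_1$ is the optimal partitioning of its own points. Suppose the weighted points $b_0$ and $g_0$ are added as a new first and a new last layer, and training resumes. Lemma 4.2 then gives an exponential run in which every split is exact.

## 5 A lower bound for every strategy

The runs above rely on a poor strategy. We now give a routine that delays all strategies, even those that know the sample and the routine.

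For integers $r,t\ge1$, let $S(r,t)$ be an antichain in $\mathbb R^2$ with two kinds of points. There are $rt$ *tokens*, each a single positive. There are also $r$ *pivots* $v_1,\dots,v_r$ with
$$p(v_j)=t,\qquad n(v_j)=(r+2)^j.$$
The routine acts as follows.

1. If the layer has at least two pivots, $L^-$ consists of its pivot of largest index and all its tokens.
2. If the layer has exactly one pivot and at least one token, $L^+$ is a single token.

All other layers are a single pivot or consist of tokens, and are indecomposable. Rule 2 clearly gives a split. For rule 1, with $j$ the largest index, we have
$$\frac{p(L^-)}{n(L^-)}\le\frac{(r+1)t}{(r+2)^j}<\frac{t}{(r+2)^{j-1}}\le\frac{p(L^+)}{n(L^+)}.$$
This remains true if further negatives are added to $v_r$.

**Lemma 5.1.** *With this routine, every run on $S(r,t)$ contains at least $r^2t$ splits.*

*Proof.* Count the pairs of a token and a pivot in which the token's layer strictly precedes the pivot's layer. Initially there are none. Merges and rule 1 create no such pair, and rule 2 creates exactly one.

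At the end all layers are indecomposable and ordered by quality. So each of the $rt$ tokens precedes each of the $r$ pivots. □

**Theorem 5.2.** *For every large $q$ there are an ordinary sample of size $q$ in $\mathbb R^2$ and a splitting routine for which every strategy makes at least*
$$\Big(\frac18-o(1)\Big)\frac{q\ln q}{\ln\ln q}$$
*iterations. For every even $m$ there are a weighted sample of $m$ points in $\mathbb R^2$ and a routine for which every strategy makes at least $m^2/4$ iterations.*

*Proof.* For the second claim take $S(m/2,1)$. For the first take $r=\lfloor\ln q/(2\ln\ln q)\rfloor$ and $t=\lfloor q/(4r)\rfloor$. The sample has $2rt\le q/2$ positives. Since $r+2\le\ln q$, it has at most $2(r+2)^r\le2\sqrt q$ negatives. Add negatives to $v_r$ until the size is $q$, and apply Lemma 5.1. □

**Remark 5.3.** Repeated points are not essential to the first claim. Each pivot can be replaced by a short chain whose negatives lie above its positives. Such a chain is indecomposable, and the routine never divides it.

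## 6 A nearly optimal strategy Part I

We now show that Theorem 5.2 is close to the truth. In this section and the next, the dimension, the routine and the initial partitioning are arbitrary. We count *operations*, meaning merges and all calls of the routine, including unsuccessful ones.

The plan is to find a $\tau$-cut of the current window and then to treat its two sides separately. By Lemma 2.4, no merge across the cut is ever possible.

When $B\setminus A$ is known to be indecomposable, we finish the window by pooling it. No monotone set between $A$ and $B$ lies above the chord, and after pooling $F$ is concave. Hence $F$ equals the chord, and neither a split nor a merge remains possible in the window.

To find a cut, we shrink the window from both ends. To *retire* its first or last layer means to move that end past the layer. The partitioning itself does not change.

**Lemma 6.1.** *Let $\delta\ge0$. Suppose we retire an indecomposable last layer $L$ with $\rho(L)\le\tau+\delta$, or an indecomposable first layer $L$ with $\rho(L)\ge\tau-\delta$. Then $M_\tau$ of the window decreases by at most $\delta|L|$.*

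*Proof.* Let $U$ attain $M_\tau$. Replace it by $U\setminus L$ in the first case and by $U\cup L$ in the second. The new set is monotone and lies in the new window. By (2), its height is at least $h_\tau(U)-\delta|L|$. □

**Algorithm A: Finding a cut**

Input: A window $(A,B)$ and a threshold $\tau$.
Output: A $\tau$-cut.

1. While $A\ne B$, pool the window and do one of the following.
   - If $\rho(B\setminus A)\le\tau$, split the last layer of the window repeatedly until the last layer is indecomposable. Retire it.
   - Otherwise do the same with the first layer.
2. Return $A$.

**Lemma 6.2.** *On a window with $m$ distinct points, Algorithm A finds a $\tau$-cut in at most $2m^2$ operations.*

*Proof.* After pooling, the last layer has quality at most $\rho(B\setminus A)$, and splitting it lowers the quality of the last layer further. The first layer behaves symmetrically. By Lemma 6.1 with $\delta=0$, the value $M_\tau$ never changes, so the output is a cut. Each round uses at most $2m$ operations and retires at least one point. □

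**Theorem 6.3.** *For arbitrary weights there is a blind strategy that uses $O(m^3)$ operations. There is also a strategy that inspects the sample and uses $O(m^2)$ operations.*

*Proof.* The blind strategy finds a cut $C$ for $\tau=\rho(B\setminus A)$. If $h_\tau(C)=h_\tau(A)$, then $B\setminus A$ is indecomposable and we finish the window. Otherwise $C$ lies strictly between $A$ and $B$, and we recurse on both sides. There are at most $2m-1$ windows.

For the second strategy, let $(K_1,\dots,K_t)$ be the partitioning of $B\setminus A$ into indecomposable layers of strictly decreasing quality [1, Section 5]. Choose $i$ so that at most half of the distinct points precede $K_i$ and at most half follow it.

By Lemma 2.3, two cuts with thresholds slightly above and slightly below $\rho(K_i)$ isolate $K_i$. Finish that window and recurse on the other two. The cost satisfies $T(m)\le2T(m/2)+O(m^2)$, and hence $T(m)=O(m^2)$. □

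The second strategy uses the solution to choose its thresholds. Its purpose is to show that the order $m^2$ in Theorem 5.2 cannot be raised.

## 7 A nearly optimal strategy Part II

From now on the sample is ordinary, $q\ge2$, and $\log$ has base two. Algorithm A is wasteful because it pools the whole window in every round, after which the routine may cut it into small pieces again. We will pool only near one end, and only when a potential function pays for it. The varying thresholds below are adapted from the sparse tables of Itai, Konheim and Rodeh [6].

### 7.1 Steps

Fix a threshold $\sigma$ and a margin $\theta>0$, and put $\kappa=\theta/\log q$. List the borders of the window as $B=X_0\supset X_1\supset\dots\supset X_t=A$, and define
$$s_i=\sigma-\rho(B\setminus X_i)=\frac{h_\sigma(X_i)-h_\sigma(B)}{|B\setminus X_i|},\qquad 1\le i\le t.$$
A *right step* with parameters $(\sigma,\theta)$ is *available* if $s_i\ge\theta$ for some $i$.

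**Algorithm B: A right step**

Input: A window in which a right step is available.
Output: The window with one layer retired.

1. Take the least $i\ge1$ with $s_i\ge\kappa\log i$.
2. Pool $(X_i,B)$.
3. Split the last layer repeatedly until the last layer is indecomposable. Retire it.

The index in line 1 exists because $t\le q$. For $1\le j<i$ we have $s_j<\kappa\log j\le s_i$, so $X_j$ lies strictly below the chord from $X_i$ to $B$. Line 2 therefore makes exactly $i-1$ merges. Since $s_i\ge0$, the retired layer has quality at most $\sigma$, and $h_\sigma(B)$ does not decrease.

A *left step* is the mirror image, obtained by reversing the order and interchanging the classes. It is available if some border $X\neq A$ of the window has $\rho(X\setminus A)\ge\sigma+\theta$. It retires an indecomposable first layer of quality at least $\sigma$.

**Lemma 7.1.** *Consider a window of weight at most $w$ and a sequence of right steps with fixed parameters $(\sigma,\theta)$, possibly interleaved with left steps. Suppose $h_\sigma(B)$ increases by $R$ in total. Then the right steps make at most*
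$$\Big(w+\frac{R(1+\ln q)}{\theta}\Big)\log q$$
*merges. The symmetric statement holds for left steps.*

*Proof.* Let $[y]=\min(\theta,\max(0,y))$, and let $(A_0,B_0)$ be the initial window. For integers $x$ with $|A_0|\le x<|B_0|$ define
$$\varphi(x)=\begin{cases}\left[\dfrac{F(x)-\sigma x-h_\sigma(B)}{|B|-x}\right]&\text{if }x<|B|,\\[2mm] \theta&\text{otherwise.}\end{cases}$$
The potential $\Phi=\sum_x\varphi(x)$ lies in $[0,\theta w]$. While $B$ is fixed, no operation lowers any $\varphi(x)$, because $F$ never decreases.

Consider line 2 of a right step. For $1\le j<i$, the value $\varphi(|X_j|)$ rises from $[s_j]\le\kappa\log j$ to $[s_i]\ge\kappa\log i$. The positions $|X_j|$ are distinct integers. By the inequality of arithmetic and geometric means, $(i-1)!\le(i/2)^{i-1}$. Hence $\Phi$ rises by at least
$$\kappa\sum_{j=1}^{i-1}\log\frac ij\ge\kappa(i-1),$$
that is, by at least $\kappa$ per merge.

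Next suppose a retirement replaces $B$ by $B'$, and put $r=h_\sigma(B')-h_\sigma(B)\ge0$. For $x\ge|B'|$ the new value of $\varphi(x)$ is $\theta$, so nothing is lost. For $x<|B'|$ write $G=F(x)-\sigma x-h_\sigma(B)$. Then
$$\left[\frac{G-r}{|B'|-x}\right]\ge\left[\frac{G-r}{|B|-x}\right]\ge\left[\frac{G}{|B|-x}\right]-\frac r{|B|-x}.$$
Summing over $x$, the retirement lowers $\Phi$ by at most $r(1+\ln q)$.

The number of merges is thus at most $(\theta w+R(1+\ln q))/\kappa$. □

A window of weight at most $w$ has at most $w$ layers. So the number of splits exceeds the number of merges by at most $w$. Each step also makes one unsuccessful call, and there are at most $w$ steps. If $R=O(\theta w)$ at both ends, the whole sequence therefore takes $O(w\log^2q)$ operations.

### 7.2 Cuts

Lemma 7.1 needs a margin, and there may be none when the two ends of the window have almost equal height. We resolve this with two passes. The first tilts the thresholds to create a margin and finds a high border. The second uses that border to raise both ends without changing $M_\tau$.

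Put $D=\lfloor2\log q\rfloor+1$.

**Algorithm C: Finding a cut in an ordinary sample**

Input: A window $(A,B)$ of weight $w>0$, and a multiple $\tau\in[0,1]$ of $2^{-D}$.
Output: A $\tau$-cut.

1. Set $\Delta:=w$.
2. While $\Delta\ge2^{-D}$, set $\theta:=\Delta/(4w)$ and do the following.
   - *First pass.* Set $(A',B'):=(A,B)$. While $A'\ne B'$, make a step on $(A',B')$. Use a right step with parameters $(\tau+\theta,\theta)$ if $\rho(B'\setminus A')\le\tau$, and a left step with parameters $(\tau-\theta,\theta)$ otherwise.
   - *Second pass.* On $(A,B)$, make right steps with parameters $(\tau,\theta)$ while they are available. Then do the same with left steps.
   - Set $\Delta:=\Delta/2$.
3. Return $A$.

**Lemma 7.2.** *Algorithm C finds a $\tau$-cut in $O(w\log^3q)$ operations.*

*Proof.* Let $M$ be the initial value of $M_\tau(A,B)$. We show that each round starts with
$$M_\tau(A,B)=M,\qquad h_\tau(A)\ge M-\Delta,\qquad h_\tau(B)\ge M-\Delta. \tag{5}$$
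For $\Delta=w$ this holds because $0\le\tau\le1$.

Every step prescribed in the first pass is available, with the opposite end of the window as witness. The pass ends at a border $C=A'=B'$. By Lemma 6.1 with $\delta=\theta$,
$$h_\tau(C)\ge M-\theta w. \tag{6}$$
The total increase at the right end is
$$h_{\tau+\theta}(C)-h_{\tau+\theta}(B)=h_\tau(C)-h_\tau(B)+\theta|B\setminus C|\le\Delta+\theta w=5\theta w.$$
The same bound holds at the left end. By Lemma 7.1, the pass takes $O(w\log^2q)$ operations.

In the second pass $M_\tau(A,B)$ stays equal to $M$, by Lemma 6.1 with $\delta=0$. Moreover, the largest height of a border in the window never decreases. Indeed, a merge deletes a border that is lower than one of its neighbours, and a retirement replaces an end by a border that is at least as high. By (6), the window thus always has a border $X$ with $h_\tau(X)\ge M-\theta w$.

When no right step is available, we have $h_\tau(X)-h_\tau(B)\le\theta w$. Hence
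$$h_\tau(B)\ge M-2\theta w=M-\Delta/2.$$
The left steps give the same bound for $A$, which restores (5). Each end rises by at most $\Delta=4\theta w$, so this pass also takes $O(w\log^2q)$ operations.

There are $O(\log q)$ rounds. At the end $M-h_\tau(A)<2^{-D}$. All heights are multiples of $2^{-D}$, so $h_\tau(A)=M$. □

**Theorem 7.3.** *There is a blind strategy that uses $O(q\log^4q)$ operations on every ordinary sample of size $q\ge2$, for every splitting routine and every initial partitioning.*

*Proof.* With each window $(A,B)$ we keep an interval $[\alpha,\beta]$ such that every monotone $U$ between $A$ and $B$ satisfies
$$h_\beta(U)\le h_\beta(A),\qquad h_\alpha(U)\le h_\alpha(B). \tag{7}$$
The window $(\emptyset,S)$ starts with $[0,1]$.

Use Algorithm C to find a cut $C$ for $\tau=(\alpha+\beta)/2$. Then (7) holds for $(A,C)$ with $[\tau,\beta]$, and for $(C,B)$ with $[\alpha,\tau]$. Discard empty windows and continue to depth $D$. The windows of one depth have total weight $q$, so Lemma 7.2 bounds the total cost by $O(Dq\log^3q)$.

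At depth $D$ we have $\beta-\alpha<q^{-2}$. If $B\setminus A$ had a split, (7) would give $\alpha\le\rho(L^-)<\rho(L^+)\le\beta$. This is impossible, because distinct fractions with denominators at most $q$ differ by at least $q^{-2}$.

So every remaining window is indecomposable. We finish them all with at most $q$ merges. By Lemma 2.4, no merge across a cut is possible, and the run is complete. □

## 8 Discussion: relationship to isotonic regression

The qualities of the final layers form the least squares isotonic regression of the labels. Three lines of work on this problem are closest to ours.

- **Exact partitioning.** The methods of [2, 3, 4, 5] never undo a split, and Lemmas 2.3 and 2.4 restate their basic properties. Recursion on thresholds is also standard [7]. For binary labels, the number of distinct fitted values is studied in [8]. Theorem 4.3 shows how much can depend on exactness: one almost optimal split can turn at most $m-1$ iterations into $2^{\Omega(m)}$.

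- **Active set methods.** Best and Chakravarti [9] interpret algorithms that pool and split blocks as active set methods. Sesh Kumar and Bach [10] combine exact splits with complete pooling and allow an arbitrary initial partitioning. Theorem 4.3 concerns a different order of operations and makes no claim about their method. Our nested construction is in the tradition of the Klee-Minty examples [11].

- **Minimization from violated inequalities.** Fujishige and Iwata [12] minimize a submodular function on $m$ elements with $O(m^2)$ calls of a membership oracle that returns an arbitrary violated inequality. A splitting routine is an oracle of this kind. Lemma 6.2 should be regarded as their bound realized by splits and merges, with two pointers as in Hoare's partitioning scheme [13]. To our knowledge, the nearly linear bound of Section 7 and the lower bounds of Sections 3 to 5 are new.

All our bounds count operations of the split-and-merge scheme. They do not bound the time needed for isotonic regression by other means, and we claim no speedup over flow algorithms.

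## 9 Discussion: open problems

1. **The remaining logarithms.** Theorems 5.2 and 7.3 place the worst-case cost of the best strategy between $\Omega(q\log q/\log\log q)$ and $O(q\log^4q)$. What is its exact order?

2. **Blind strategies with weights.** Can a blind strategy attain $O(m^2)$ operations for arbitrary weights?

3. **Fixed rules with exact splits.** The run in Theorem 4.3 chooses its merges unfavourably. Suppose all splits are exact and the initial partitioning is arbitrary. Is every merge-first run polynomial in $m$? Is the split-first rule polynomial if it always merges the topmost admissible pair?

4. **Approximate splits.** The routine of Section 5 may return splits of small gain. How many iterations does the best strategy need if every split achieves a fixed fraction of the largest possible gain?
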